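\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{All critical exponents of the power spectrum and effective dimensionality\\ in flat block-Gaussian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At the edge of instability, the power spectrum of a linear block-GOE network diverges as $|\omega-\omega_C|^{-a}$ and its effective dimensionality vanishes as $|\omega-\omega_C|^{b}$, with $(a,b)=(1/2,3/2)$. We determine all pairs that occur in the large-$N$ limit of networks with finitely many populations and Gaussian block connectivity. We assume that the critical frequency is isolated and that the disorder is flat (no population-level matrix element is free of randomness) or a direct sum of flat sectors. Correlations between blocks are otherwise arbitrary. The possible pairs are $(1/2,3/2)$, $(1,5/3)$, $(3/2,5/2)$, $(5/3,7/3)$, and the families $(2k,4k-2)$ and $(2k,4k)$ with $k\ge1$. Each of them is attained. Within this class, therefore, the block-GOE network has the mildest singularity and the slowest collapse, and its exponents are the only ones compatible with finite variance. The next pair is attained by an explicit network that produces $1/f$ noise.
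\end{abstract}

\maketitle

\section{Introduction.}

A network close to instability amplifies noise strongly and along few directions. Calvo \emph{et al.}~\cite{calvo} proposed to look for this signature of criticality in neural activity one frequency at a time. Two observables serve this purpose: the \emph{network-averaged power spectrum} (NAPS) $P(\omega)$ and the \emph{normalized effective dimensionality} (NED) $D(\omega)$.

Grammenos and Hristopulos~\cite{gh} computed both for the block-\emph{Gaussian orthogonal ensemble} (block-GOE) model of Ref.~\cite{calvo}. Near a critical frequency $\omega_C$ they found
\begin{equation}
P(\omega)\asymp|\omega-\omega_C|^{-a},\qquad D(\omega)\asymp|\omega-\omega_C|^{b}, \label{eq:ab}
\end{equation}
with $(a,b)=(1/2,3/2)$. Independent couplings give $(2,4)$~\cite{hu}. The block-GOE singularity is integrable, so the variance survives at criticality. That model is very special, however, since all its blocks are multiples of one symmetric matrix. Can a richer connectivity give a milder singularity or a slower collapse? What lies between the two examples?

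Earlier work treats several neighboring cases. Ahmadian \emph{et al.}~\cite{ahmadian} obtained the power spectrum of structured networks whose disorder has no reciprocal correlations. For deformations of this kind, Alt and Kr\"uger~\cite{ak} classified the singularities of the spectral boundary. Erd\H{o}s \emph{et al.}~\cite{ekr} allowed reciprocal correlations bounded away from perfect correlation, and derived the critical decay law when these are nonnegative. For Hermitian matrices with flat disorder, the density of states vanishes only at square-root edges and cubic-root cusps~\cite{aek}. Recent results concern the spectra of general Gaussian polynomials~\cite{collins} and the equal-time covariance for independent couplings~\cite{feng}. To our knowledge, the pairs $(a,b)$ have not been classified. The new cases below arise where the network is neither Hermitian nor uniformly far from Hermitian.

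We prove three results for networks with flat disorder and an isolated critical frequency. First, we give the complete list of pairs $(a,b)$. It implies the lower bounds $a\ge1/2$ and $b\ge3/2$, which the block-GOE network attains. Second, we exhibit a network built from one GOE matrix with $(a,b)=(1,5/3)$. Finally, we construct a network for every other entry, so the list cannot be shortened.

\section{Theoretical framework.}

We consider $d$ populations of $N$ units, driven by unit white noise $\boldsymbol\xi$:
\begin{equation}
\dot{\mathbf x}=\mathbf A_N\mathbf x+\boldsymbol\xi,\qquad
\mathbf A_N=B_0\otimes I_N+\sum_{j\ge1}B_j\otimes J_j . \label{eq:model}
\end{equation}
The sum is finite, the $B_j$ are fixed complex $d\times d$ matrices, and $B_0$ includes the leak. The $J_j$ are independent. Each is a GOE matrix or $i$ times a real antisymmetric Gaussian matrix, with off-diagonal variance $1/N$. Blocks with independent entries are obtained by combining the two kinds. A complex network $\mathbf A'+i\mathbf A''$ has the \emph{real form} $\left(\begin{smallmatrix}\mathbf A'&-\mathbf A''\\ \mathbf A''&\mathbf A'\end{smallmatrix}\right)$, which is unitarily equivalent to the direct sum of the network and its complex conjugate.

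The large-$N$ limit is the operator $\cA=B_0\otimes1+\sum_{j\ge1}B_j\otimes s_j$, where the $s_j$ are free standard semicircular variables. We write $\tr$ for the normalized matrix trace and $\tau$ for the normalized trace of the limit.

\begin{definition}[NAPS and NED]
For $i\omega\notin\spec\cA$, let $R=(i\omega-\cA)^{-1}$ and
\begin{equation}
P(\omega)=\tau(RR^*),\qquad Q(\omega)=\tau\big((RR^*)^2\big),\qquad D(\omega)=P(\omega)^2/Q(\omega).
\end{equation}
\end{definition}

\begin{remark}
Almost surely, the trace and norm of every polynomial in the $J_j$ converge to those of the same polynomial in the $s_j$~\cite{schultz,bbvh}. Hence $P$ and $Q$ are the limits of the first two moments of the spectral density matrix $(i\omega-\mathbf A_N)^{-1}[(i\omega-\mathbf A_N)^{-1}]^*$. They depend continuously on the $B_j$ as long as $i\omega\notin\spec\cA$. Their values at the edge of instability are thus the limits of their subcritical values, taken after $N\to\infty$ as in Ref.~\cite{gh}.
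\end{remark}

\begin{definition}[Criticality]
The network is \emph{critical at} $\omega_C$ if $\spec\cA\subset\{\Re z\le0\}$ and $i\omega_C$ is an isolated point of $\spec\cA\cap i\mathbb R$.
\end{definition}

\begin{definition}[Flatness]
The network is \emph{flat} if $\sum_{j\ge1}|u^*B_jv|^2>0$ for all nonzero $u,v\in\mathbb C^d$. It is \emph{admissible} if a change of basis in $\mathbb C^d$ turns it into a direct sum of flat networks.
\end{definition}

Flatness is the usual nondegeneracy condition for the matrix Dyson equation~\cite{aek}. It holds, for example, when all $d^2$ blocks carry independent nonzero disorder. It allows perfect correlation between reciprocal couplings. The critical block-GOE network is admissible, being the real form of the flat network $-1+\frac12(1+i\kappa)J$.

\begin{definition}[Hidden symmetry]
A flat network has a \emph{hidden symmetry} at $\omega_C$ if there is an invertible matrix $V$ such that $V(B_0-i\omega_CI)$ and all $VB_j$, $j\ge1$, are Hermitian.
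\end{definition}

Throughout, $f\lesssim g$ means that $f$ is at most a constant times $g$ near the critical point, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants depend on the network.

\section{Theoretical contributions}

\subsection{Classification and lower bounds}

\begin{theorem}[Complete list of exponents]\label{thm:list}
Let a flat network be critical at $\omega_C$. Then Eq.~\eqref{eq:ab} holds as $\omega\to\omega_C$, with exponents given by exactly one row of the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Class & $(a,b)$ & \\
\hline
tip & $(1/2,\,3/2)$ & on both sides of $\omega_C$\\
tangent tip & $(1/2,\,3/2)$ and $(3/2,\,5/2)$\quad & one on each side\\
cusp & $(1,\,5/3)$ & on both sides\\
degenerate cusp & $(5/3,\,7/3)$ & on both sides\\
pinch of order $k=1,2,\dots$ & $(2k,\,4k-2)$ & on both sides\\
regular of order $k=1,2,\dots$\quad & $(2k,\,4k)$ & on both sides\\
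\hline
\end{tabular}
\end{center}
Every class except the regular ones requires a hidden symmetry at $\omega_C$. For an admissible network that is critical at $\omega_C$, Eq.~\eqref{eq:ab} holds on each side with one of the listed pairs.
\end{theorem}

The proof is given in Appendix~\ref{app:class}, using Appendices~\ref{app:dyson} and~\ref{app:moments}.

The four fractional pairs have a common origin. The averaged resolvent has a branch point of order $p=2$ or $3$, and $(a,b)=(n/p,(n+2)/p)$ for an integer $n$. Stability forces $n$ to be odd and smaller than $2p$, and it also excludes $(p,n)=(3,1)$. For this reason only four fractional pairs exist, however many parameters are tuned. Inspection of the table gives the following bounds.

\begin{corollary}[The block-GOE exponents are optimal]
If an admissible network is critical at $\omega_C$, then
\begin{equation}
P(\omega)\gtrsim|\omega-\omega_C|^{-1/2},\qquad D(\omega)\lesssim|\omega-\omega_C|^{3/2}.
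\end{equation}
On each side of $\omega_C$, either both orders are attained, or $P\gtrsim|\omega-\omega_C|^{-1}$ and $D\lesssim|\omega-\omega_C|^{5/3}$. The frequencies near $\omega_C$ contribute a finite amount to the variance $\frac1{2\pi}\int P\,d\omega$ if and only if the first alternative holds on both sides.
\end{corollary}

The table also shows that $b$ determines $a$, whereas $a$ does not determine $b$.

\begin{remark}
Admissibility cannot simply be dropped. Take $\mathbf A_N=\left(\begin{smallmatrix}-I&J\\-J&0\end{smallmatrix}\right)$ with one GOE matrix $J$. An eigenvalue $x$ of $J$ gives the characteristic polynomial $z^2+z+x^2$, so the network is critical at $0$. It contributes a term of order $(\omega^2+x^4)^{-1}$ to $P$ and the square of this to $Q$. Integration against the semicircle law yields $(a,b)=(3/2,1/2)$.
\end{remark}

\subsection{A network with $1/f$ noise}

\begin{theorem}[Cusp network]\label{thm:cusp}
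Let $J$ be a GOE matrix of size $2N$ with limiting spectrum $[-2,2]$, and let $\Theta=\diag(I_N,-I_N)$. For every $\kappa>0$, the real network
\begin{equation}
\mathbf A_N=\begin{pmatrix}\Theta J-I&-\kappa(J-\Theta)\\ \kappa(J-\Theta)&\Theta J-I\end{pmatrix}\label{eq:cuspnet}
\end{equation}
is admissible and is critical at $\omega_C=0$ only. As $\omega\to0$,
\begin{equation}
P(\omega)\sim\frac{\sqrt3}{2|\omega|},\qquad D(\omega)\asymp|\omega|^{5/3}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:cusp}.

Equation~\eqref{eq:cuspnet} is the real form of $(\Theta+i\kappa)(J-\Theta)$. Like the block-GOE network, it consists of oscillators coupled through one symmetric matrix. Here half of the oscillators have the opposite intrinsic frequency and the opposite sign of the self-coupling block. The factor $J-\Theta$ is the gap-closing matrix of Br\'ezin and Hikami~\cite{bh}. The amplitude of the $1/f$ law does not depend on $\kappa$.

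\subsection{Realization of all classes}

\begin{theorem}[Sharpness]\label{thm:all}
For every class in Theorem~\ref{thm:list}, including every order $k$, and every $\omega_C\in\mathbb R$, there is a flat network of that class which is critical at $\omega_C$ only.
\end{theorem}

The proof is given in Appendix~\ref{app:examples}. For $\omega_C\ne0$, the real form of such a network has the same exponents at $\omega_C$.

\section{Conclusions}

For admissible block-Gaussian networks with an isolated critical frequency, the exponents of Ref.~\cite{gh} cannot be improved. Additional populations, non-normal structure and correlations between blocks produce neither a milder singularity nor a slower collapse of dimensionality. They do produce three further fractional laws and two families of integer laws, and nothing else. In a flat network, a fractional exponent always reveals a hidden symmetry.

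All statements concern the limit $N\to\infty$ taken before $\omega\to\omega_C$. We have not studied finite-size rounding or classified networks that are not admissible.

\appendix

\section{Notation and the Dyson equation}\label{app:dyson}

Until Appendix~\ref{app:sums} the network is flat. Replacing $B_0$ by $B_0-i\omega_CI$, we set $\omega_C=0$. Sums over $j$ run over $j\ge1$. For matrices, $\langle U,U'\rangle=\tr U^*U'$ and $\|U\|^2=\langle U,U\rangle$, while $\Re U$ and $\Im U$ are the Hermitian real and imaginary parts. Let $\Omega$ be the unbounded component of the resolvent set of $\cA$.

We work with pencils $L=\Lambda-\sum_jB_j\otimes s_j$, starting with $\Lambda=z-B_0$. The \emph{Dyson equation} of $L$ is
\begin{equation}
G^{-1}+\sum_jB_jGB_j=\Lambda .\label{eq:dyson}
\end{equation}
For invertible $G$, define
\begin{equation}
X_j=GB_j,\qquad T[U]=\sum_jX_jUX_j^*,\qquad \Sigma[U]=\sum_jX_jUX_j .
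\end{equation}
Let $r=r(G)$ be the spectral radius of $T$, and put $\delta=1-r$. The map $\Sigma$ is similar, through $U\mapsto UG$, to $U\mapsto\sum_jGB_jUB_jG$. Hence the Jacobian of Eq.~\eqref{eq:dyson} is invertible exactly when $1-\Sigma$ is. Multiplying $L$ on either side by fixed invertible matrices preserves flatness, conjugates the $X_j$, and changes $P$ and $Q$ by bounded factors.

Flatness gives $\sum_jB_jUB_j^*\gtrsim(\tr U)I$ for $U\ge0$. Therefore
\begin{equation}
r(G)\gtrsim\|G\|^2,\label{eq:bounded}
\end{equation}
and $T$ maps nonzero positive semidefinite matrices to positive definite ones. By the Perron--Frobenius theorem for such maps~\cite{ehk}, $r$ is an algebraically simple eigenvalue, with positive definite eigenvectors for $T$ and $T^*$, and all other eigenvalues have smaller modulus.

We realize $s_j=\ell_j+\ell_j^*$ on the full Fock space, where $\ell_j^*\ell_l=\delta_{jl}$. Its orthonormal basis is indexed by words $w=j_1\cdots j_n$, the vacuum being the empty word. We put $X_w=X_{j_1}\cdots X_{j_n}$ and $X_w^\sharp=X_{j_1}^*\cdots X_{j_n}^*$. Criteria like the next one appear in Refs.~\cite{ekr,collins,miyagawa}.

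\begin{lemma}[Resolvent]\label{lem:res}
If $G$ solves Eq.~\eqref{eq:dyson} and $r(G)<1$, then $L$ is invertible, $G$ is the vacuum expectation of $L^{-1}$, and
\begin{equation}
L^{-1}=(1-x_+)^{-1}(1-x_-)^{-1}G,\qquad x_+=\sum_jX_j\otimes\ell_j,\quad x_-=\sum_jX_j\otimes\ell_j^* .\label{eq:factor}
\end{equation}
Every $z\in\Omega$ has such a solution $G(z)$, holomorphic in $z$. At a point of $\partial\Omega$, the function $G(z)$ has cluster values, and each is a solution with $r=1$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:dyson} gives $GL=(1-x_-)(1-x_+)$. The squared operator norms of $x_+^n$ and $x_-^n$ equal those of $T^{*n}[I]$ and $T^n[I]$, so both factors are invertible. This proves Eq.~\eqref{eq:factor}. Applied to the vacuum, $L^{-1}$ then has coefficient $X_wG$ at the word $w$.

For large $|z|$, a solution $G\approx I/z$ exists by contraction. Define $G(z)$ on $\Omega$ as the vacuum expectation of the resolvent. The identity $(\Lambda-\sum B_jGB_j)G=I$ and the formula for the coefficients extend to $\Omega$ by analytic continuation. By Parseval's identity, $\sum_n\tr T^n[GG^*]<\infty$, so $r<1$. Finally, Eqs.~\eqref{eq:bounded} and~\eqref{eq:dyson} bound $G$ and $G^{-1}$ on bounded subsets of $\Omega$. A cluster value at $\partial\Omega$ is therefore a solution with $r\le1$, and $r<1$ would make $L$ invertible there.
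\end{proof}

\begin{lemma}[Intertwiners]\label{lem:int}
If $(B_j)$ and $(B_j')$ are flat, the pairs $(U_1,U_2)$ with $U_1B_j=B_j'U_2$ for all $j\ge1$ form a space of dimension at most one. In a nonzero pair, both matrices are invertible.
\end{lemma}

\begin{proof}
If $U_2v=0$ with $v\ne0$, then $U_1$ annihilates the vectors $B_jv$, which span $\mathbb C^d$. Hence $U_1=0$, and then $U_2=0$. The same argument applies to $U_1$ after taking adjoints. Any two pairs have a nontrivial linear combination with singular $U_2$, and this combination must vanish.
\end{proof}

We call the disorder \emph{symmetrizable} if a nonzero pair exists for $B_j'=B_j^*$. The space of pairs is invariant under $(U_1,U_2)\mapsto(U_2^*,U_1^*)$, so it then contains a pair $(V,V^*)$. The matrices $H_j=VB_j$ are Hermitian. In this case we always replace $L$ by $VL$, write $M$ for $G$, and put $\cS[U]=\sum_jH_jUH_j$. The Dyson equation and its imaginary part become
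\begin{align}
M^{-1}+\cS[M]&=\Lambda=\Lambda_0+zV,\label{eq:sym}\\
(1-T)[\Im M]&=-M(\Im\Lambda)M^*,\label{eq:ward}
\end{align}
where $\Lambda_0=-VB_0$. If $\Lambda_0$ is Hermitian, the network has a hidden symmetry.

The next lemma is a quantitative form of the Cauchy--Schwarz argument used for transfer operators of matrix product states~\cite{mps}. Intertwiners also play a role in Ref.~\cite{collins}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $G,G'$ lie in a fixed compact set of invertible matrices, and put $r=r(G)$, $r'=r(G')$. Suppose that $\sum_jGB_j\Delta B_jG'=\lambda\Delta$ with $\Delta\ne0$. Then $|\lambda|\le\sqrt{rr'}$. If $\lambda=1=rr'$, the disorder is symmetrizable. If $\lambda=1$ and the pencil is in the form~\eqref{eq:sym}, then
\begin{equation}
\big\|M'/\sqrt{r'}-M^*/\sqrt r\big\|^2\lesssim\log(rr').\label{eq:comp}
\end{equation}
Two distinct solutions of the same Dyson equation satisfy the hypothesis with $\lambda=1$ and $\Delta=G-G'$.
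\end{lemma}

\begin{proof}
Choose positive definite $\rho,\rho'$ of norm one with $T[\rho]=r\rho$ and $\sum_jB_jG'\rho'(B_jG')^*=r'\rho'$. Set
\[
\hat X_j=r^{-1/2}\rho^{-1/2}GB_j\rho^{1/2},\qquad \hat Y_j=r'^{-1/2}\rho'^{-1/2}B_jG'\rho'^{1/2},\qquad \hat\Delta=\rho^{-1/2}\Delta\rho'^{1/2},
\]
and normalize $\|\hat\Delta\|=1$. Then $\sum\hat X_j\hat X_j^*=\sum\hat Y_j\hat Y_j^*=I$. The tuples $(\hat X_j^*\hat\Delta)_j$ and $(\hat\Delta\hat Y_j)_j$ are thus unit vectors, with inner product $\lambda/\sqrt{rr'}$. This proves the first claim.

If $\lambda=1$, their squared distance is $2-2(rr')^{-1/2}\le\log(rr')$. With $U=\rho^{-1}\Delta$, $U_1=r'^{-1/2}U$ and $U_2=r^{-1/2}G^*UG'^{-1}$, this says that $\sum_j\|U_1B_j-B_j^*U_2\|^2\lesssim\log(rr')$, while $\|U_1\|\asymp1$. The second claim follows. For Hermitian coefficients, Lemma~\ref{lem:int} shows that the kernel of $(U_1,U_2)\mapsto(U_1H_j-H_jU_2)_j$ consists of the pairs $(cI,cI)$. Hence $U_1$ and $U_2$ are within $O(\sqrt{\log rr'})$ of one scalar matrix. Substitution in $U_2M'/\sqrt{r'}=M^*U_1/\sqrt r$ gives Eq.~\eqref{eq:comp}. The last claim follows by subtracting the two equations.
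\end{proof}

Now assume criticality. A small punctured half-disk $\mathbb D=\{0<|z|<c,\ \Re z\ge0\}$ lies in $\Omega$. Lemma~\ref{lem:comp} shows that $\Sigma$ has spectral radius at most $r<1$ there. So $G(z)$ is a nonsingular solution of a polynomial system, hence algebraic. Being bounded, it has a convergent Puiseux expansion on $\mathbb D$. Its limit $G_0$ (or $M_0$) satisfies $r(G_0)=1$. Lemma~\ref{lem:comp} with $G=G'=G_0$ gives:
\begin{equation}
\text{$1-\Sigma$ is invertible at $z=0$, unless the disorder is symmetrizable and $M_0=M_0^*$.}\label{eq:dich}
\end{equation}
If $M_0=M_0^*$, then $\Sigma$ is similar to $T$ at $z=0$, so it has the simple eigenvalue $1$. We denote the continuation of this eigenvalue by $1-\beta(z)$. Then $\Re\beta\ge\delta>0$ on $\mathbb D$. A leading term $cz^\alpha$ can have nonnegative real part on a half-plane only if $\alpha\le1$. Therefore
\begin{equation}
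|\beta(z)|\gtrsim|z|.\label{eq:hopf}
\end{equation}

\section{First and second moments}\label{app:moments}

\subsection{Exact formulas}

Define $Y=(1-T)^{-1}[GG^*]$ and $Z=(1-T^*)^{-1}[I]$. For Hermitian $U$, put
\begin{equation}
\mathcal C_w(U)=\sum_{w=uv}X_uUX_v^\sharp,\qquad q(U)=\sum_w\|\mathcal C_w(U)\|^2,\qquad \cK U=Z^{-1}(1-\Sigma^*)^{-1}[ZU].
\end{equation}
Note that $\sqrt q$ is a seminorm. We also use $\langle U,U'\rangle_Z=\tr(U^*ZU'Z)$ and $\Sigma^\circ[K]=Z^{-1}\Sigma^*[ZK]$, so that $\cK=(1-\Sigma^\circ)^{-1}$.

\begin{lemma}[Moments]\label{lem:mom}
We have $P=\tr Y$ and $Q=q(Y)$. With $K=\cK U$ and $K'=\Sigma^\circ[K]=K-U$,
\begin{equation}
q(U)=2\Re\langle U,K\rangle_Z-\|U\|_Z^2=\|K\|_Z^2-\|K'\|_Z^2.\label{eq:q}
\end{equation}
For every matrix $K$, with $K'=\Sigma^\circ[K]$,
\begin{equation}
\|K\|_Z^2-\|K'\|_Z^2=\tr(K^*ZK)+\tr(K'ZK'^*)+\sum_j\|KX_j^*-X_jK'\|_Z^2.\label{eq:sos}
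\end{equation}
\end{lemma}

\begin{proof}
Since $x_-Yx_-^*=T[Y]$, we have $GG^*=(1-x_-)Y+x_-Y(1-x_-^*)$. Insert this into $RR^*$ using Eq.~\eqref{eq:factor}, and note that $x_-$ and $x_+^*$ annihilate the vacuum. On the vacuum, $RR^*$ therefore acts as $(1-x_+)^{-1}Y(1-x_-^*)^{-1}$, whose coefficients are $\mathcal C_w(Y)$. This gives $P$ and $Q$.

Expand $\|\mathcal C_w(U)\|^2$ as a sum over two cuts of $w$. Summing over the letters before the first cut gives $\sum_uX_u^*X_u=Z$. Summing over those after the second cut gives $\sum_vX_v^\sharp X_v^{\sharp*}=Z$. Cuts at distance $l$ thus contribute $\tr(ZU\,\Sigma^{*l}[ZU])$, together with its conjugate when $l\ge1$. Summation over $l$ gives Eq.~\eqref{eq:q}. To obtain Eq.~\eqref{eq:sos}, expand the last sum and use $\sum X_j^*ZX_j=Z-I$ and $\sum X_j^*ZKX_j^*=ZK'$.
\end{proof}

\subsection{Estimates close to $\omega_C$}

Let $\Pi$ be the spectral projection of $T$ for the eigenvalue $r$, with positive unit eigenvector $\rho_z$. The spectral gap at $z=0$ gives $(1-T)^{-1}=\delta^{-1}\Pi+O(1)$. Hence
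\begin{equation}
Y\asymp\delta^{-1}I,\qquad Z\asymp\delta^{-1}I,\qquad P\asymp\delta^{-1}.\label{eq:P}
\end{equation}
For symmetrizable disorder, put $\mu=\|\Im M\|$, $\nu=\|\Im\Lambda\|$ and $\xi=(1-\Pi)[\Im M]$.

\begin{lemma}[Bounds on $Q$]\label{lem:Q}
The following hold as $z\to0$ in $\mathbb D$.

(i) If the disorder is not symmetrizable, then $Q\gtrsim\delta^{-4}$. Otherwise, $Q\gtrsim\delta^{-4}\min\{1,(\delta+\nu^2)/\mu^2\}$.

(ii) If $1-\Sigma$ is invertible at $z=0$, then $Q\lesssim\delta^{-4}$.

(iii) If $M_0=M_0^*$, then $Q\lesssim\delta^{-4}(1+\Re\beta/|\beta|^2)$.

(iv) Along any approach with $\nu=o(\mu)$, we have $Q\lesssim\delta^{-3}\mu^{-2}+\delta^{-2}\|e\|\,\|\cK e\|$. Here $e=-c_z\xi+O(1)$, with $|c_z|\asymp(\delta\mu)^{-1}$, $\|\xi\|\lesssim\nu$ and $\|e\|\lesssim\nu/(\delta\mu)$.
\end{lemma}

\begin{proof}
(i) Let $K=\cK Y$, $K'=K-Y$ and $\varepsilon^2=\sum_j\|KX_j^*-X_jK'\|^2$. Equation~\eqref{eq:sos} and the inequality $Q\ge P^2$ give
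\[
Q\gtrsim\delta^{-1}\|K\|^2+\delta^{-2}(\varepsilon^2+1).
\]
Observe that $KX_j^*-X_jK'=G\,(U_1B_j^*-B_jU_2)\,G^*$, with $U_1=G^{-1}K$ and $U_2=K'(G^*)^{-1}$. If the disorder is not symmetrizable, the map $(U_1,U_2)\mapsto(U_1B_j^*-B_jU_2)_j$ is injective, since by Lemma~\ref{lem:int} we could invert a nonzero pair in its kernel. Then $\varepsilon\gtrsim\|K\|+\|K'\|\gtrsim\delta^{-1}$, as required.

In the symmetrized case, Lemma~\ref{lem:int} gives a scalar $c$ with $K=cM+O(\varepsilon)$ and $K'=cM^*+O(\varepsilon)$. Thus $Y=2ic\Im M+O(\varepsilon)$. Applying $1-T$ and using Eq.~\eqref{eq:ward} yields $|c|\nu\lesssim1+\varepsilon$. Consequently,
\[
Q\gtrsim|c|^2(\delta^{-1}+\delta^{-2}\nu^2)+\delta^{-2}\varepsilon^2 .
\]
Since $\|Y\|\asymp\delta^{-1}$, either $\varepsilon\gtrsim\delta^{-1}$ or $|c|\gtrsim(\delta\mu)^{-1}$. This proves (i).

(ii) Equation~\eqref{eq:q} gives $q(U)\lesssim\delta^{-2}\|U\|\|\cK U\|$, and $\cK$ is bounded.

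(iii) Write $K=cK_*+O(\|Y\|)$, where $K_*$ is a unit eigenvector of $\Sigma^\circ$ with eigenvalue $1-\bar\beta$ and $|c|\lesssim\|Y\|/|\beta|$. The quadratic form~\eqref{eq:sos} is nonnegative and has norm $O(\delta^{-2})$. Its value at $K_*$ is $(1-|1-\beta|^2)\|K_*\|_Z^2\lesssim\delta^{-2}\Re\beta$. Apply the triangle inequality to its square root.

(iv) Write $\Im M=\mu'\rho_z+\xi$. Equation~\eqref{eq:ward} gives $\|\xi\|\lesssim\nu$ and $\delta|\mu'|\lesssim\nu$. In particular, $|\mu'|\asymp\mu$. Since $Y=y\rho_z+O(1)$ with $y\asymp\delta^{-1}$, we obtain $Y=c_z\Im M+e$ with $c_z=y/\mu'$ and $e$ as stated. The relation $X_jM^*=MX_j^*$ makes $\mathcal C_w(M-M^*)$ telescope to $X_wM-M^*X_w^\sharp$. Hence $q(\Im M)\lesssim\delta^{-1}$. Bound $q(e)$ as in (ii) and use the triangle inequality for $\sqrt q$.
\end{proof}

\section{Behavior close to $\omega_C$: proof of Theorem~\ref{thm:list}}\label{app:class}

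By Eq.~\eqref{eq:P}, it suffices to find the orders of $\delta$ and $Q$ at $z=i\omega$.

We first show that if $\Lambda_0$ is Hermitian, then $\Re V\ne0$, and so
\begin{equation}
\nu=|\omega|\,\|\Re V\|\asymp|\omega|.\label{eq:nu}
\end{equation}
If $\Re V=0$, then $L(z)^*=L(-\bar z)$. The spectrum is then symmetric about the imaginary axis, and $0$ is an isolated point of it. The bounded function $M$ extends holomorphically to $0$. For some $n$, the operator $x_+(z)^n$ has norm less than one on a small circle around $0$. By the maximum principle the same holds at $0$, contradicting $r(M_0)=1$.

\subsection{Nonsingular Jacobian}\label{app:nonsing}

Suppose that $1-\Sigma$ is invertible at $z=0$. Then $G$ extends analytically to $0$. The function $\delta(i\omega)$ is real analytic and positive for $\omega\neq0$, and it vanishes at $0$. Thus $\delta\asymp\omega^{2k}$ for some $k\ge1$.

If the disorder is not symmetrizable, or if $\Im\Lambda_0\ne0$, Lemma~\ref{lem:Q}(i,ii) gives $Q\asymp\delta^{-4}$. This is the regular class of order $k$. Otherwise there is a hidden symmetry, and $M_0\ne M_0^*$. Then $\mu\asymp1$ and $\nu\asymp|\omega|$, and $\cK$ is bounded. Lemma~\ref{lem:Q}(i,iv) gives $Q\asymp\omega^2\delta^{-4}$, so $D\asymp\omega^{4k-2}$. This is the pinch of order $k$.

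\subsection{Reduction to a scalar equation}

By~\eqref{eq:dich}, the remaining case is $M_0=M_0^*$. Then $\Lambda_0$ is Hermitian, so there is a hidden symmetry. We reduce Eq.~\eqref{eq:sym} to a cubic in the manner of Ref.~\cite{aek}, but with a non-Hermitian perturbation.

Let $\rho>0$ satisfy $M_0\cS[\rho]M_0=\rho$, and let $C>0$ solve $C^2\cS[\rho]C^2=\rho$. Replacing $L$ by $CLC$, and $\rho$ by $C^{-1}\rho C^{-1}$, we arrange that $\cS[\rho]=\rho=M_0\rho M_0$. The equation $U\rho U=\rho$ has only one positive solution. Hence $M_0^2=I$, and $M_0$ commutes with $\rho$. Normalize $\|\rho\|=1$.

The map $\cS$ is self-adjoint with Perron eigenvalue $1$, so $\|\cS[U]\|<\|U\|$ for $0\ne U\perp\rho$. The map $\cB[U]=M_0UM_0-\cS[U]$ is self-adjoint with kernel $\mathbb C\rho$. Let $\cB^{-1}$ denote its inverse on $\rho^\perp$, extended by zero. Define
\begin{gather*}
h=M_0\rho^2,\qquad \tilde h=\cB^{-1}[h],\qquad \sigma=\langle\rho,h\rangle,\qquad \psi=2\langle h,\tilde h\rangle-\|h\|^2,\\
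v_1=\langle\rho,V\rangle,\qquad v_2=\langle\tilde h,V\rangle .
\end{gather*}
The numbers $\sigma$ and $\psi$ are real. If $\sigma=0$, then $\cS[\tilde h]=M_0\tilde hM_0-h$ and $\tilde h\ne0$, so that
\begin{equation}
\psi=\|\tilde h\|^2-\|\cS[\tilde h]\|^2>0 .
\end{equation}

For a small scalar $\theta$ and a small matrix $\cE$, the implicit function theorem gives unique analytic functions $M(\theta,\cE)=M_0+\theta\rho+M_\perp$, with $M_\perp\perp\rho$, and $g(\theta,\cE)\in\mathbb C$ such that
\begin{equation}
M^{-1}+\cS[M]=\Lambda_0+\cE+g\rho .\label{eq:LS}
\end{equation}
By uniqueness, $M(\theta,\cE)^*=M(\bar\theta,\cE^*)$. With $\Delta=M-M_0$, Eq.~\eqref{eq:LS} reads
\[
-\cB[\Delta]+M_0(\Delta M_0)^2-M_0(\Delta M_0)^3+\dots=\cE+g\rho .
\]
Its component orthogonal to $\rho$ gives $M_\perp=\theta^2\tilde h-\cB^{-1}[\cE]+O(|\theta|^3+|\theta|\|\cE\|+\|\cE\|^2)$. Its component along $\rho$ then gives
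\begin{equation}
g=\sigma\theta^2+\psi\theta^3-\langle\rho,\cE\rangle-2\theta\langle\tilde h,\cE\rangle+O(|\theta|^4+|\theta|^2\|\cE\|+\|\cE\|^2).\label{eq:g}
\end{equation}
The solutions of Eq.~\eqref{eq:sym} near $M_0$ correspond to the small roots of $g(\theta,zV)=0$.

Let $\lambda(M,M')$ be the eigenvalue near $1$ of $U\mapsto M\cS[U]M'$. It is holomorphic. It is also symmetric in its arguments, as one sees by transposing with respect to the bilinear form $\tr(UU')$. We have $\beta=1-\lambda(M,M)$ and $\delta=1-\lambda(M,M^*)$. For $M=M(\theta,\cE)$ and $M'=M(\theta',\cE)$, subtraction in Eq.~\eqref{eq:LS} gives
\[
(M-M')-M\cS[M-M']M'=-(g-g')M\rho M' .
\]
Pairing with the left eigenvector yields
\begin{equation}
1-\lambda(M,M')=-\big[1+O(|\theta|+|\theta'|+\|\cE\|)\big]\frac{g(\theta,\cE)-g(\theta',\cE)}{\theta-\theta'} .\label{eq:divided}
\end{equation}
In particular, $|\beta|\asymp|\partial_\theta g|$.

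By the symmetry of $\lambda$, the function $\lambda(M(\theta,\cE),M(\bar\theta,\cE^*))$ is even in $(\Im\theta,\Im\cE)$. Replacing $\cE=zV$ by $\Re\cE$ therefore changes it by $O(|z||\theta|+|z|^2)$. After this replacement, Eq.~\eqref{eq:divided} applies with $\theta'=\bar\theta$. Writing $\theta=x+iy$, we obtain
\begin{align}
\delta&=-2\sigma x+O(|\theta|^2+|z|),\label{eq:d2}\\
\delta&=\psi(y^2-3x^2)+2\Re(v_2z)+O(|\theta|^3+|z||\theta|+|z|^2)\quad\text{if }\sigma=0.\label{eq:d3}
\end{align}

\subsection{The case $v_1=0$}

We claim that the root $\theta(z)$ belonging to $M(z)$ is analytic at $0$.

If $\sigma\ne0$, Weierstrass preparation reduces $g=0$ to a quadratic equation in $\theta$ with discriminant $O(z^2)$. The modulus of the discriminant has the order of $|\beta|^2$. By Eq.~\eqref{eq:hopf} its zero has order exactly two, so both roots are analytic.

If $\sigma=v_2=0$, Eq.~\eqref{eq:g} gives $\theta=O(|z|^{2/3})$. Then $\beta=O(|z|^{4/3})$, contradicting Eq.~\eqref{eq:hopf}.

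If $\sigma=0$ and $v_2\ne0$, there is one analytic root, and the other two satisfy $\psi\theta^2\sim2v_2z$. For those two, Eq.~\eqref{eq:d3} gives $\delta=-2\psi x^2+o(|z|)$. This is negative along some ray in $\mathbb D$, which is impossible. The claim is proved.

As before, $\delta\asymp\omega^{2k}$. Also $\mu\lesssim|\omega|\asymp\nu$, so Lemma~\ref{lem:Q}(i) gives $Q\gtrsim\delta^{-4}$. Moreover, $\beta=cz+O(z^2)$ with $c>0$, by Eq.~\eqref{eq:hopf} and the positivity of $\Re\beta$. Hence $\Re\beta=O(|\beta|^2)$ on the imaginary axis, and Lemma~\ref{lem:Q}(iii) gives $Q\lesssim\delta^{-4}$. The class is regular.

\subsection{The case $v_1\ne0$}\label{app:branch}

Put $p=2$ and $\varsigma=\sigma/v_1$ if $\sigma\ne0$. Otherwise put $p=3$ and $\varsigma=\psi/v_1$. By Eq.~\eqref{eq:g}, there is an analytic coordinate $t=\theta+O(\theta^2)$ in which
\begin{equation}
z=\varsigma t^p,\qquad M(t)=M_0+t\rho+O(t^2),\qquad |\beta|\asymp|t|^{p-1}.
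\end{equation}
The half-disk $\mathbb D$ corresponds to a sector of angle $\pi/p$, on which $\delta>0$. Its boundary rays correspond to the two sides of $\omega_C$. We call a boundary ray \emph{tangent} if $t^p$ is real and $t$ is not real on it.

For $p=2$, Eq.~\eqref{eq:d2} confines the sector to $\sigma\Re t\le0$. A boundary ray is tangent exactly when it lies on the imaginary $t$-axis. There is one such ray if $\Re v_1=0$, and none otherwise. For $p=3$, Eq.~\eqref{eq:d3} confines the sector to $|\Im t|\ge\sqrt3|\Re t|$. It must then be one of the two sectors forming this set. Both boundary rays are tangent, and $\Re v_1=0$. In all cases, $t\mapsto-\bar t$ maps tangent rays to tangent rays.

\paragraph{Rays that are not tangent.} Here $p=2$ and $\delta\asymp|\beta|\asymp|\omega|^{1/2}$. Lemma~\ref{lem:Q}(iii) gives $Q\lesssim|\omega|^{-5/2}$. For the original pencil, $dR/d\omega=-iR^2$, so the Cauchy--Schwarz inequality gives $|P'|^2\le4PQ$. Since $P\asymp|\omega|^{-1/2}$ has a convergent Puiseux expansion, $|P'|\asymp|\omega|^{-3/2}$. Hence $Q\gtrsim|\omega|^{-5/2}$, and $(a,b)=(1/2,3/2)$.

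\paragraph{The order of $\delta$ on tangent rays.} Let $\chi(t)=-\log r(M(t))$. This function is real analytic near $0$, and $\chi\sim\delta$. Expand it into real homogeneous polynomials $\chi_l$ of degree $l$.

On a tangent ray, $t$ and $\bar t$ give the same $z$. Thus $M(t)$ and $M(\bar t)$ are distinct solutions of one Dyson equation, and Lemma~\ref{lem:comp} implies
\begin{equation}
\chi_+(t):=\chi(t)+\chi(\bar t)\le0.\label{eq:plus}
\end{equation}
On the other hand, $M(t)^*$ solves the equation with $\Lambda^*$ in place of $\Lambda$. The left side of Eq.~\eqref{eq:sym} is Lipschitz in $M$, so Eqs.~\eqref{eq:nu} and~\eqref{eq:comp} give
\begin{equation}
|t|^p\asymp\nu\lesssim\|M(\bar t)-M(t)^*\|\lesssim|\chi_+(t)|^{1/2}+|\chi(t)|.\label{eq:width}
\end{equation}

Let $t_1$ be the unit vector of a tangent ray, and let $t_2=-\bar t_1$. (For $p=2$ these coincide.) Let $n$ be the least degree for which $\chi_n(t_1)$ or $\chi_n(t_2)$ is nonzero. Both numbers are nonnegative, since $\delta>0$. Equations~\eqref{eq:d2} and~\eqref{eq:d3} give $n\ge p$. The coefficients of $|t|^n$ in $\chi_+$ along the two rays are
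\[
\chi_n(t_1)+(-1)^n\chi_n(t_2)\qquad\text{and}\qquad\chi_n(t_2)+(-1)^n\chi_n(t_1).
\]
By Eq.~\eqref{eq:plus}, neither is positive. Hence $n$ is odd, $\chi_n(t_1)=\chi_n(t_2)>0$, and $\chi_+=O(|t|^{n+1})$. If $n>p$, Eq.~\eqref{eq:width} forces $n+1\le2p$. We conclude that
\begin{equation}
\delta\asymp|t|^n,\qquad (p,n)\in\{(2,3),\,(3,3),\,(3,5)\}.
\end{equation}

\paragraph{The order of $Q$ on tangent rays.} We have $\mu\asymp|t|$ and $\nu\asymp|t|^p$. Lemma~\ref{lem:Q}(i) gives $Q\gtrsim|t|^{-3n-2}$. In Lemma~\ref{lem:Q}(iv), $\|e\|\lesssim|t|^{p-n-1}$. The matching upper bound therefore follows once we show that
\begin{equation}
\|\cK e\|\lesssim|t|^{-p-1}.\label{eq:need}
\end{equation}
The bound $\|\cK\|\lesssim|\beta|^{-1}$ gives $\|\cK e\|\lesssim|t|^{-n}$, which suffices when $n=3$.

For $(p,n)=(3,5)$ we need a cancellation. Equation~\eqref{eq:ward} implies
\[
M^{-1}\xi(M^*)^{-1}-\cS[\xi]=-\Im\Lambda+O(\delta\mu).
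\]
Pair this with $\rho$, noting that $\langle\rho,\Im\Lambda\rangle=\omega\Re v_1=0$. Since $M^{-1}=M_0-t\rho+O(t^2)$, we have $(M^*)^{-1}\rho M^{-1}-\rho=-2(\Re t)h+O(t^2)$. With $\|\xi\|\lesssim|t|^3$ and $|\Re t|=|t|/2$, this gives $\langle h,\xi\rangle=O(|t|^4)$. Hence $\langle h,e\rangle=O(|t|^{-2})$, while $\|e\|\lesssim|t|^{-3}$.

Up to scalar factors, $Z$ equals $\rho+O(t)$, and the eigenvector of $\Sigma$ for $1-\beta$ equals $\rho M_0+O(t)$. Since $\langle\rho M_0,\rho e\rangle=\langle h,e\rangle$, the spectral decomposition of $\Sigma^*$ yields
\[
\|\cK e\|\lesssim\|e\|+|\beta|^{-1}\big(|\langle h,e\rangle|+|t|\,\|e\|\big)\lesssim|t|^{-4}.
\]
This is Eq.~\eqref{eq:need}.

Thus $P\asymp|t|^{-n}$ and $D\asymp|t|^{n+2}$ on tangent rays, where $|t|\asymp|\omega|^{1/p}$. The case $p=2$ gives the tip and the tangent tip. The case $p=3$ gives the cusp and the degenerate cusp.

\subsection{Direct sums}\label{app:sums}

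For an admissible network, $P$ and $Q$ are comparable to the sums of their values over the flat sectors. A sector that is not critical at $\omega_C$ contributes bounded terms. The pairs $(a,2a+b)$ of exponents of $P$ and $Q$ are
\[
(\tfrac12,\tfrac52),\ (1,\tfrac{11}3),\ (\tfrac32,\tfrac{11}2),\ (\tfrac53,\tfrac{17}3),\ (2,6),\ (2,8),\ (4,14),\ (4,16),\ \dots
\]
Both coordinates are nondecreasing along this list. On each side of $\omega_C$, one sector therefore dominates both sums. This completes the proof of Theorem~\ref{thm:list}.

\section{Constructions: proofs of Theorems~\ref{thm:cusp} and~\ref{thm:all}}\label{app:examples}

It suffices to take $\omega_C=0$, since one can then add $i\omega_CI$ to $B_0$. The tip is realized by $\cA=s_1-2$~\cite{gh}.

Let $\mathsf s=\sum_jH_j\otimes s_j$, where the matrices $\sqrt d\,H_j$ form an orthonormal basis of the Hermitian matrices for the unnormalized trace. This disorder is flat, and $\cS[U]=(\tr U)I$. It is the limit of one GOE matrix of size $dN$.

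\subsection{Regular classes}

Take $d=k$. Let $\mathsf N$ be the nilpotent upper shift and $\pi_l=4^{-l}\binom{2l}{l}$. Put $\Xi_1=\diag(\pi_0,\dots,\pi_{k-1})^{1/2}$ and $\Xi_2=\diag(\pi_{k-1},\dots,\pi_0)^{1/2}$. With a free copy $\mathsf s'$ of $\mathsf s$, consider
\[
L=\Lambda(z)-(\mathsf s+i\mathsf s')/\sqrt2,\qquad \Lambda(z)=k^{-1/2}\,\Xi_2^{-1}\big[(1+z)I-z\mathsf N\big]\Xi_1^{-1}.
\]
The coefficient of $z$ is invertible, so $L$ is a fixed matrix times $z-\cA$ for a flat network $\cA$. The disorder is not symmetrizable, since $VH_j$ and $iVH_j$ cannot both be Hermitian. The sum in Eq.~\eqref{eq:dyson} vanishes, so $G=\Lambda^{-1}$ and $r=\tr GG^*$. The identity $\sum_{l=0}^n\pi_l\pi_{n-l}=1$ gives
\begin{equation}
r=\sum_{l=0}^{k-1}\frac{|z|^{2l}}{|1+z|^{2l+2}}=\frac{1-|z/(1+z)|^{2k}}{1+2\Re z}.
\end{equation}
This is less than one for $\Re z\ge0$, $z\ne0$, and $\delta(i\omega)\sim\omega^{2k}$. The network is regular of order $k$.

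\subsection{A family with a hidden symmetry}

The remaining examples have the form
\begin{equation}
\cA=(i-\gamma W)^{-1}(C+\mathsf s),\label{eq:family}
\end{equation}
with $\gamma>0$ and real diagonal matrices $C$ and $W$. Thus $V=i-\gamma W$. We use the variable $E=iz$, so that $\Re z=\Im E$, and regard $\Omega$ as a set of values of $E$. With $m=\tr M$ and $u=E-m$, the Dyson equation reads
\begin{equation}
M=(u-C+i\gamma EW)^{-1},\qquad r=\tr|M|^2 .
\end{equation}
Put $F=\tr(W|M|^2)$. The trace of Eq.~\eqref{eq:ward} is
\begin{equation}
\delta\,\Im m=-r\Im E-\gamma F\Re E .\label{eq:w1}
\end{equation}
By Lemma~\ref{lem:res}, each point of $\partial\Omega$ carries a solution with $r=1$, for which
\begin{equation}
\Im E=-\gamma F\Re E .\label{eq:w2}
\end{equation}
If no point of $\partial\Omega$ lies in the connected set $\mathbb H=\{\Im E\ge0,\ E\ne0\}$, then $\mathbb H\subset\Omega$.

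Suppose in addition that a Hermitian $M_0$ with $r=1$ solves the equation at $E=0$. By Lemma~\ref{lem:comp}, it is the only solution there with $r\le1$. So the network is critical at $0$ only, and $M_0$ is the limit of $M$. The Perron vector is proportional to $M_0^2$. The expressions $\tr(M_0^{-1}\rho)^3$ and $\tr(\rho V)$ are invariant under the normalization in Appendix~\ref{app:class}. Hence, up to positive factors,
\begin{equation}
\sigma=\tr M_0^3,\qquad v_1=i-\gamma\tr(WM_0^2)\ne0.\label{eq:inv}
\end{equation}
Appendix~\ref{app:branch} applies, and on tangent rays $m-\tr M_0$ is asymptotic to a positive multiple of $t$.

\subsection{The cusp network}\label{app:cusp}

Take $C=W=\diag(1,-1)$ and any $\gamma>0$. With $\zeta=1-i\gamma E$,
\begin{equation}
M=\diag\Big(\frac1{u-\zeta},\frac1{u+\zeta}\Big),\qquad E=u+\frac{u}{u^2-\zeta^2},\qquad F=\frac{2\Re(u\bar\zeta)}{|u^2-\zeta^2|^2}.
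\end{equation}
No solution has $F=0$ when $\Re E\ne0$. Indeed, $F=0$ means $u=iy\zeta$ with $y$ real, and the equation for $E=i(\zeta-1)/\gamma$ becomes
\[
(1-\gamma y)\zeta^2-\zeta+\frac{\gamma y}{1+y^2}=0 .
\]
Its discriminant is nonnegative, because $4\gamma y(1-\gamma y)\le1$. So $\zeta$ is real, which means $\Re E=0$.

In the quadrant $\{\Re E>0,\ \Im E\ge0\}$, consider the points of $\Omega$ where $F>0$. This set is relatively open. It contains all large real $E$, where $\Re(u\bar\zeta)=E+O(1)$. At a limit point in the quadrant, the limiting solution has $F\ge0$, hence $F>0$. Equation~\eqref{eq:w2} shows that such a point cannot lie in $\partial\Omega$. The set is therefore relatively closed, and it is the whole quadrant. The same argument with $F<0$ covers $\Re E<0$. Equation~\eqref{eq:w2} also excludes boundary points with $\Re E=0$ and $\Im E>0$. Thus $\mathbb H\subset\Omega$.

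At $E=0$, the matrix $M_0=-C$ is a solution with $r=1$ and $\sigma=0$, so $p=3$. For small real $E$, we have $m\sim-u$, $F\sim2\Re u$ and $|\Im u|\sim\sqrt3|\Re u|$. Equation~\eqref{eq:w1} gives
\begin{equation}
\delta\sim2\gamma|E|/\sqrt3 .
\end{equation}
Hence $n=3$, and the class is the cusp.

Now put $\gamma=1/\kappa$ and $\Theta=-C$. Then $\cA$ equals $\kappa/(1+\kappa^2)$ times $\cA'=(\Theta-i\kappa)(\mathsf s-\Theta)$. At frequency $\omega$,
\[
i\omega-\cA'=(\Theta-i\kappa)(\Lambda-\mathsf s),\qquad |E|=\frac{\kappa|\omega|}{1+\kappa^2}.
\]
The first factor is $\sqrt{1+\kappa^2}$ times a unitary matrix. By Lemma~\ref{lem:mom}, the first moment for the second factor is $r/\delta$. Therefore $P=r/[(1+\kappa^2)\delta]\sim\sqrt3/(2|\omega|)$. The network~\eqref{eq:cuspnet} is unitarily equivalent to the direct sum of $(\Theta-i\kappa)(J-\Theta)$ and its conjugate, and conjugation reverses $\omega$. This proves Theorem~\ref{thm:cusp}.

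\subsection{Tangent tip and degenerate cusp}

Define
\[
r_0(u)=\tr|u-C|^{-2},\qquad \phi(u)=u+\tr(u-C)^{-1},\qquad f(u)=\tr\big(W|u-C|^{-2}\big),
\]
and let $\Gamma=\{r_0=1\}$. By a theorem of Biane~\cite{biane}, $\phi$ is real on $\Gamma$ and is a strictly increasing function of $\Re u$ there.

\begin{lemma}[Stability for small $\gamma$]\label{lem:small}
Let $u_0\in\Gamma$ be real, with $\phi(u_0)=0$. Assume that

(a) $f(u)(\Re u-u_0)>0$ on $\Gamma\setminus\{u_0\}$, and

(b) $f(u)/\Re\phi(u)$ has a positive limit along every sequence $u\to u_0$, $u\neq u_0$, with $r_0(u)-1=o(|\phi(u)|)$.

\noindent Then for all small $\gamma>0$ the network~\eqref{eq:family} is critical at $0$ only, with $M_0=(u_0-C)^{-1}$.
\end{lemma}

\begin{proof}
It suffices to exclude a sequence $\gamma\to0$ with points $E\in\partial\Omega\cap\mathbb H$. Along such a sequence $E$, $u$ and $M$ are bounded, and $(u-C)^{-1}=M+O(\gamma|E|)$. Hence
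\[
r_0(u)=1+O(\gamma|E|),\qquad \phi(u)=E+O(\gamma|E|),\qquad f(u)=F+O(\gamma|E|).
\]
Equation~\eqref{eq:w2} gives $\Im E=O(\gamma|\Re E|)$ and $F/\Re E\le0$. Thus $\limsup f(u)/\Re\phi(u)\le0$. A subsequence of $u$ converges to a point of $\Gamma$. If that point is $u_0$, this contradicts (b). Otherwise it contradicts (a).
\end{proof}

\paragraph{Tangent tip.} Choose $0<\mu_1<\mu_2$ with $\mu_1^2+\mu_2^2=2$. Put
\[
M_0=\diag(\mu_1,\mu_2),\qquad u_0=-\tr M_0,\qquad C=u_0-M_0^{-1},\qquad W=\diag(-\mu_1^{-2},\mu_2^{-2}).
\]
The point $u_0$ is the unique rightmost point of $\Gamma$. If $u\in\Gamma$ and $f(u)\ge0$, then $|u-C_{11}|\ge1/\mu_1$ and $|u-C_{22}|\le1/\mu_2$. Since $C_{22}-C_{11}=1/\mu_1-1/\mu_2$, equality holds in the triangle inequality, and $u=u_0$. This proves (a).

For (b), write $u=u_0+x+iy$ and $m_l=\tr M_0^l$. Then $\phi\sim m_3(x+iy)^2$, and
\[
|u-C_{jj}|^{-2}=\mu_j^2-2x\mu_j^3-y^2\mu_j^4+O(x^2+|x|y^2+y^4).
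\]
The constraint on $r_0$ gives $x\sim-y^2m_4/(2m_3)$. Therefore $\Re\phi\sim-m_3y^2$ and
\[
f\sim\tfrac12y^2(\mu_2-\mu_1)(m_4/m_3-\mu_1-\mu_2).
\]
The coefficient is negative, since $m_4/m_3<\mu_2$. This proves (b). Equation~\eqref{eq:inv} gives $\sigma\ne0$ and $\Re v_1=0$, so the class is the tangent tip.

\paragraph{Degenerate cusp.} Put $\lambda_1=1/2$, $\lambda_2=3/2$, $\alpha_j=\lambda_j^{-1/2}$ and $u_0=0$. Take
\[
C=\diag(\alpha_1,-\alpha_1,\alpha_2,-\alpha_2),\qquad W=\diag(\alpha_1^3,-\alpha_1^3,-\alpha_2^3,\alpha_2^3).
\]
With $u=x+iy$, direct calculation gives
\[
r_0=\frac12\sum_{j=1}^2\frac{\lambda_j(1+\lambda_j|u|^2)}{|1-\lambda_ju^2|^2},\qquad
f=\frac{2x\,(|u|^4-\Re u^2)}{|1-\lambda_1u^2|^2\,|1-\lambda_2u^2|^2}.
\]
If $u\ne0$ and $\Re u^2\ge|u|^4$, then $|1-\lambda_ju^2|\le1$, so $r_0>1$. If $x=0$ and $y\ne0$, then $r_0<1$. These two facts prove (a).

Near $0$, with $c=\tr C^{-4}$, we have $\phi\sim-cu^3$ and $r_0-1=c(3x^2-y^2)+O(u^4)$. The constraint in (b) gives $y^2\sim3x^2$. Hence $\Re\phi\sim8cx^3$ and $f\sim4x^3$, which proves (b).

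Here $\sigma=0$, so $p=3$. For real $E$, we have $|u|\asymp|\Im m|\asymp|t|$ and $F=f(u)+O(E)=O(|t|^3)$. Equation~\eqref{eq:w1} gives $\delta=O(|t|^5)$. Thus $n=5$, and the class is the degenerate cusp.

\subsection{Pinches of all orders}

Take $d=2k$ and $C_1=\diag(1,\dots,d)$. By the Vandermonde determinant, there are real diagonal matrices $W_0,\dots,W_{d-1}$ with $\tr(W_lC_1^n)=\delta_{ln}$ for $0\le l,n<d$. For $c\in\mathbb R^d$ and small $\eta>0$, put
\[
C=\eta C_1,\qquad W=\sum_{l<d}c_l\eta^{-l}W_l,\qquad \gamma=\eta^{2d}.
\]
Consider $F=\tr(W|u-C+i\gamma EW|^{-2})$ as a function of independent variables $(u,E,c,\eta)$, with $|u|$ near $1$. Expansion in $\eta$ shows that it extends real analytically to $\eta=0$. Indeed, the negative powers cancel by the choice of the $W_l$, and the terms containing $\gamma$ are $O(\eta^2)$. At $\eta=0$ and $|u|=1$, it equals $\sum_lc_l\mathsf U_l(\Re u)$, where the $\mathsf U_l$ are the Chebyshev polynomials of the second kind.

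At $\eta=0$ the Dyson equation is $E=u+1/u$. Its solution near $(E,u)=(0,i)$ continues analytically in $(E,c,\eta)$. On this solution, for real $E$ and $\eta=0$, we have $F=\sum_lc_l\mathsf U_l(E/2)$. The first $d$ Taylor coefficients of this polynomial are an invertible linear function of $c$. The implicit function theorem therefore gives a continuous $c(\eta)$ such that
\[
F=E^{2k-1}\,[1+O(\eta)]
\]
on a fixed real interval around $0$. At $\eta=0$, we have $\sum_lc_l(0)\mathsf U_l(E/2)=E^{2k-1}$ identically.

Since $\Im m$ is close to $-1$, Eq.~\eqref{eq:w1} gives $\delta\asymp\gamma E^{2k}$ on this interval. Moreover, $\partial r/\partial\Im E=-1$ at $E=\eta=0$. So there is a neighborhood $\mathcal O$ of $0$, independent of small $\eta$, such that $r<1$ on $\mathcal O\cap\mathbb H$. By Lemma~\ref{lem:res}, this set contains no spectrum.

Suppose that points $E\in\partial\Omega\cap\mathbb H$ existed along a sequence $\eta\to0$. They are bounded and lie outside $\mathcal O$. The condition $r=1$ gives $|u|\to1$. Along a subsequence, $E\to E_*=2\Re u_*\ne0$ and $F\to E_*^{2k-1}$. Equation~\eqref{eq:w2} then gives $\Im E<0$, a contradiction.

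Thus $\mathbb H\subset\Omega$ for small $\eta$. The point $0$ lies in the spectrum because $P\asymp1/\delta$ diverges there. The matrix $\Lambda_0=-C$ is Hermitian and $M_0$ is not. By Appendix~\ref{app:nonsing}, the class is the pinch of order $k$. This completes the proof of Theorem~\ref{thm:all}.

\end{document}
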